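\documentclass[11pt, reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Update schedules and tunnelling in the mean-field Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study heat-bath dynamics for the Ising model on $K_n$ when the vertices are updated along a prescribed sequence. For $\beta>1$ we prove an Eyring--Kramers formula, with the exact constant, for every sequence that satisfies a mild fairness condition. The sequence enters only through the growth of one linear recursion. This gives the asymptotic spectral gap of the randomized systematic scan for every scan length $k\le n$. It also shows that the cyclic scan tunnels fastest among all sequences, and that the back-and-forth scan is the slowest sequence made of full sweeps, though still faster than Glauber dynamics. For $\beta<1$ the same recursion determines when an arbitrary sequence mixes, and every sequence of sweeps has cutoff.
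\end{abstract}

\maketitle

{\footnotesize
\noindent {\em 2020 Mathematics Subject Classification.} Primary: 60J10; Secondary: 60K35, 82C20.

\noindent {\em Keywords and phrases.} Ising model, systematic scan, metastability, Eyring--Kramers formula, cutoff.
}

\section{Introduction}

The Ising model on the complete graph is the simplest ferromagnet with a phase transition, and its Glauber dynamics is understood at every temperature (\cite{LLP10}, \cite{DLP09}). Much less is known when the updated vertices are not independent and uniform. Jeon \cite{Jeo23} introduced the \emph{randomized systematic scan}, in which each step updates $k$ distinct random vertices in random order. When $k$ is below a small power of $n$, one such step was shown to be comparable to $k$ Glauber steps. The motivation was the belief that scans and random updates have similar metastability. However, the low temperature theorem of \cite{Jeo23} concerns a restricted chain, which never has to pass from one phase to the other. In this paper we compute the rate of that passage.

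Fix $\beta>0$ and put $\theta=\beta/n$. For $x\in\{-1,1\}^n$ let $M(x)=\sum_i x_i$. The Gibbs measure is
\[
\mu(x)=Z^{-1}2^{-n}e^{\theta M(x)^2/2}.
\]
A \emph{schedule} is a finite or infinite deterministic sequence of vertices $v_1,v_2,\dots$. The chain $X_t$ is obtained from $X_{t-1}$ by redrawing the spin at $v_t$ with mean $\tanh Y_t$, where $Y_t=\theta\sum_{i\ne v_t}X_{t-1}(i)$. A \emph{sweep schedule} is a concatenation of permutations of $\{1,\dots,n\}$. The \emph{cyclic scan} repeats $1,\dots,n$. The \emph{back-and-forth scan} alternates $1,\dots,n$ with $n,\dots,1$.

We count time in single-site updates and set
\[
d(t)=\max_x\|\PP_x(X_t\in\cdot)-\mu\|_{TV},\qquad \tmix=\min\{t:d(t)\le 1/4\}.
\]
There is \emph{cutoff} at $t_n$ with window $n$ if $n=o(t_n)$ and if $d(t_n-\gamma n)\to1$ and $d(t_n+\gamma n)\to0$ as $n\to\infty$ and then $\gamma\to\infty$.

Our question is the following. \textit{By exactly how much can the order of the updates change the time needed to tunnel between the two phases, and which orders are the fastest and the slowest?} The answer is expressed through the linearized dynamics. Let $m_0=\one$ be the all-ones vector, and let
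\begin{equation}\label{eq:m}
m_t(v_t)=\theta\sum_{i\ne v_t}m_{t-1}(i),\qquad m_t(i)=m_{t-1}(i)\quad(i\ne v_t).
\end{equation}
Put
\[
\Lambda(t)=\log\Big(\frac1n\sum_i m_t(i)\Big).
\]
For $\beta\ne1$ let $\lambda$ be the nonzero root of $\lambda=\beta(1-e^{-\lambda})$. It has the sign of $\beta-1$. At high temperature we need no assumption on the schedule.

\begin{theorem}\label{thm:high}
Suppose $\beta<1$. There is $C=C(\beta)$ such that for every schedule and every $t$,
\[
1-C\|m_t\|_2^{-2}\le d(t)\le C\big(\|m_t\|_2+n^{-1/2}\big).
\]
Every sweep schedule has cutoff with window $n$. For the cyclic scan it occurs at $n\log n/(2|\lambda|)$, and every schedule has $\tmix\ge n\log n/(2|\lambda|)-O(n)$.
\end{theorem}

For $\beta>1$ let $s^*$ be the positive root of $s=\tanh\beta s$, and set
\[
F=\log\cosh(\beta s^*)-\frac{\beta (s^*)^2}{2},\qquad
\Gamma=\frac1\pi\sqrt{\frac{1-\beta(1-(s^*)^2)}{\beta-1}}\;e^{-nF}.
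\]
Call a schedule \emph{$L$-fair} if, for every $j$, any $j$ consecutive updates miss at most $Ln^2/j$ vertices. Sweep schedules are $2$-fair. With high probability, the sequences produced by Glauber dynamics and by the randomized scan are fair for the whole exponentially long time that matters (Lemma \ref{lem:random}). The next theorem is our main result.

\begin{theorem}\label{thm:low}
Suppose $\beta>1$ and fix $L\ge1$. Uniformly over $L$-fair schedules and $t\ge n^9$,
\[
d(t)=\tfrac12\,e^{-\Gamma\Lambda(t)}+o(1).
\]
\end{theorem}

So all fair schedules relax in the same way once time is read on the clock $\Lambda$. No periodicity is required. Computing the clock gives the last two theorems.

\begin{theorem}\label{thm:gap}
Suppose $\beta>1$. Uniformly in $1\le k\le n$, the spectral gap of the randomized systematic scan is
\[
(1+o(1))\,\Gamma\log\rho_k,\qquad\text{where}\quad \rho_k=\frac{1+(\beta-1)e^{\beta k/n}}{\beta}.
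\]
Its mixing time is $(1+o(1))\log 2/(\Gamma\log\rho_k)$ scans.
\end{theorem}

\begin{theorem}\label{thm:extremal}
Suppose $\beta>1$.
\begin{enumerate}
\item[(i)] Every schedule, fair or not, has $\tmix\ge(1-o(1))\dfrac{n\log2}{\Gamma\lambda}$. The cyclic scan attains this bound.
\item[(ii)] Every sweep schedule has $\tmix\le(1+o(1))\dfrac{n\log2}{\Gamma\log\cosh(\beta s^*)}$. The back-and-forth scan attains this bound.
\end{enumerate}
\end{theorem}

We make two remarks. First, $\rho_k$ is asymptotically the coupling constant of \cite[Proposition 2.1]{Jeo23}. There it serves as a contraction factor for $\beta<1$. For $\beta>1$ it is an expansion factor, and its logarithm is exactly the contribution of the scan to the Eyring--Kramers prefactor. Second, the theorems give the following tunnelling speeds per update, relative to Glauber dynamics ($k=1$).
\[
\begin{array}{l|c|c|c}
 & \text{relative speed} & \beta\downarrow1 & \beta=2\\ \hline
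\text{back-and-forth scan} & \log\cosh(\beta s^*)/(\beta-1) & 3/2 & 1.24\\
\text{randomized scan, } k=n & \log\rho_n/(\beta-1) & e-1 & 1.43\\
\text{cyclic scan} & \lambda/(\beta-1) & 2 & 1.59
\end{array}
\]
We have $\beta-1<\log\cosh(\beta s^*)$ and $\lambda<2(\beta-1)$. Hence every sweep schedule tunnels strictly faster than Glauber dynamics, and no schedule tunnels twice as fast. The critical case $\beta=1$ is not treated here.

Section 2 studies the recursion \eqref{eq:m}. Section 3 proves Theorem \ref{thm:high}, and Section 4 proves Theorems \ref{thm:low}--\ref{thm:extremal}. The Gaussian calculations behind one lemma of Section 4 are in the Appendix.

\subsection{Background and previous research}

For Glauber dynamics, cutoff at high temperature and the order of the mixing time in the other regimes are in \cite{LLP10} and \cite{DLP09}. Sharp tunnelling times under random updates are classical; see \cite[Chapter 13]{BdH15}. They rest on the fact that the magnetization is a birth-and-death chain, which fails under a scan. Blanca and Rafid \cite{BR26} proved cutoff for the cyclic scan of the high temperature mean-field Potts model, so cutoff for that one schedule in Theorem \ref{thm:high} is due to them. Locating cutoff by the Euclidean norm of a magnetization vector is an idea of Lubetzky and Sly \cite{LS17}.

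General comparisons do not determine the constants above. In terms of spectral gaps, a fixed scan order can be polynomially slower than random updates \cite{GM24}, and it is at most twice as fast \cite{Kwo26}. In coordinate descent, random permutations match independent sampling up to a constant \cite{LS26}. For $\beta<1$, the recursion \eqref{eq:m} is coordinate descent for an equicorrelated quadratic form. Its rates under cyclic, permuted and independent orders were compared in \cite{GOVW18}, where the ratio $e-1$ already appears.

Our test function at low temperature is a version of the error function of Kramers \cite{Kra40}. That the prefactor should be proportional to the growth rate at the saddle goes back to Langer \cite{Lan69}. This has been proved for several time-homogeneous nonreversible processes (\cite{LS16}, \cite{LMS19}, \cite{LPM20}). Our chain is not time-homogeneous and has no low-dimensional Markovian projection, so we let the test function move with the schedule. We know of no earlier sharp tunnelling asymptotics for a scan of this model.

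\section{Preliminaries}

Throughout, $n$ is large. Positive constants $c,C$ depend only on $\beta$ and $L$, and error terms are uniform in the schedule and in time. For vectors we write $a\cdot b$ and $\|a\|_2$. The symbols $\langle f,g\rangle$ and $\|f\|$ refer to $L^2(\mu)$, and $\nu[f]$ is the mean of $f$ under $\nu$.

The update at $v$ acts on $L^2(\mu)$ as an orthogonal projection $P_v$. We put $P_{s,t}=P_{v_{s+1}}\cdots P_{v_t}$. The \emph{monotone coupling} drives all copies of the chain by the same uniform variable at each update. It preserves the coordinatewise order.

We use two results from the literature.

\begin{proposition}[Censoring, \cite{PW13}]\label{prop:censor}
Start from $\one$ and apply a finite schedule. If some of the updates are deleted, the final law increases in the stochastic order.
\end{proposition}

The second is \cite[Theorem 3]{LLP10}. Consider Glauber dynamics on $\{M\ge0\}$, modified so that a move to a state $x$ with $M(x)<0$ is replaced by a move to $-x$. For $\beta>1$ this chain mixes in $O(n\log n)$ steps. Call $f$ \emph{even} if $f(-x)=f(x)$. An even eigenfunction of Glauber dynamics restricts to an eigenfunction of the modified chain. If it is not constant, its eigenvalue is therefore at most $1-c/(n\log n)$. Thus
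\begin{equation}\label{eq:poincare}
\sum_v\|f-P_vf\|^2\ge\frac{c}{\log n}\Var_\mu f\qquad\text{for even } f,\quad\beta>1.
\end{equation}

We turn to the recursion \eqref{eq:m}. Define
\[
S_t=\sum_i m_t(i),\qquad y_t=m_t(v_t),\qquad r_t(i)=\theta S_t-(1+\theta)m_t(i).
\]
Put $\delta=r_{t-1}(v_t)$. Step $t$ adds $\delta$ to $m(v_t)$, resets $r(v_t)$ to $0$, and adds $\theta\delta$ to the other entries of $r$. Since $r_0\equiv\beta-1-\theta$, we have $r_t\ge0$ if $\beta>1$ and $r_t\le0$ if $\beta<1$. For $t\ge1$,
\begin{equation}\label{eq:S}
S_t=(1+\theta)\big(S_{t-1}-m_{t-1}(v_t)\big),\qquad y_t=\frac{\theta}{1+\theta}S_t.
\end{equation}
So $m_t$, $S_t$ and $y_t$ are nondecreasing in $t$ if $\beta>1$, and nonincreasing if $\beta<1$. When $v_{t+1},\dots,v_{t+k}$ are distinct, iterating \eqref{eq:S} gives
\begin{equation}\label{eq:block}
S_{t+k}=(1+\theta)^kS_t-\sum_{i=1}^k(1+\theta)^{k-i+1}m_t(v_{t+i}).
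\end{equation}

Let $\ell_t(i)$ be the last time in $[1,t]$ at which $i$ is updated, with $\ell_t(i)=i-n$ if there is none. Put $y_s=1$ for $s\le0$. For fixed $t$ the times $\ell_t(i)$ are distinct, and
\begin{equation}\label{eq:y}
m_t(i)=y_{\ell_t(i)},\qquad y_t=\theta\sum_{i\ne v_t}y_{\ell_t(i)}.
\end{equation}
Let $\lambda_n$ be the real root of $\theta\sum_{j=1}^{n-1}e^{-\lambda_nj/n}=1$. A Riemann sum shows that $\lambda_n=\lambda+O(1/n)$.

\begin{lemma}\label{lem:cyclic}
Suppose $\beta>1$ and $t>-n$. Every schedule has $y_t\le e^{\lambda_n(t+n)/n}$, and the cyclic scan has $y_t\ge e^{\lambda_nt/n}$. For $\beta<1$ both inequalities are reversed.
\end{lemma}

\begin{proof}
The claims hold for $-n<t\le0$, and we induct using \eqref{eq:y}. Among sets of $n-1$ distinct times $s<t$, the set $\{t-1,\dots,t-n+1\}$ maximizes $\sum_s e^{\lambda_ns/n}$ if $\lambda_n>0$ and minimizes it if $\lambda_n<0$. For this set $\theta\sum_se^{\lambda_ns/n}=e^{\lambda_nt/n}$. It is the set that occurs for the cyclic scan.
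\end{proof}

\begin{lemma}\label{lem:sweep}
Suppose $\beta>1$. Every sweep schedule has
\[
\Lambda(t)\ge\frac tn\log\cosh(\beta s^*)-O\Big(1+\frac t{n^2}\Big).
\]
For the back-and-forth scan equality holds, up to an error of the same order.
\end{lemma}

\begin{proof}
Let $t$ be a multiple of $n$. By \eqref{eq:S} and \eqref{eq:block}, for $1\le k\le n$,
\[
y_{t+k}=\sum_{i=1}^nA(k,i)\,m_t(v_{t+i}),\qquad
A(k,i)=\theta\big[(1+\theta)^{k-1}-1_{\{i\le k\}}(1+\theta)^{k-i}\big].
\]
The coefficient $A(k,i)$ is nonnegative and nondecreasing in $i$. The numbers $m_t(v_{t+i})$ are a permutation of $y_t\ge y_{t-1}\ge\dots\ge y_{t-n+1}$. The rearrangement inequality gives
\begin{equation}\label{eq:rearr}
y_{t+k}\ge\sum_{i=1}^nA(k,i)\,y_{t+1-i},
\end{equation}
with equality for the back-and-forth scan.

Put $\omega=\beta s^*$, so that $\omega\cosh\omega=\beta\sinh\omega$. Let $G(z)=\cosh(\omega z)$. We claim that
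\[
\beta\int_0^1\big[e^{\beta z}-1_{\{z'\le z\}}e^{\beta(z-z')}\big]G(1-z')\,dz'=G(z)\cosh\omega\qquad(0\le z\le1).
\]
Indeed, both sides equal $\cosh\omega$ at $z=0$, and both solve $f'(z)=\beta\big(f(z)-G(1-z)\big)$. Passing to Riemann sums,
\[
\sum_{i=1}^nA(k,i)\,G\Big(\frac{n+1-i}n\Big)=\big(\cosh\omega+O(1/n)\big)\,G\Big(\frac kn\Big).
\]
Since $1\le G\le C$ on $[0,1]$, induction with \eqref{eq:rearr} gives $y_{jn+k}\ge c(\cosh\omega-C/n)^jG(k/n)$. For the back-and-forth scan it also gives $y_{jn+k}\le C(\cosh\omega+C/n)^jG(k/n)$. Finally, $\Lambda(t)=\log y_t+O(1)$ by \eqref{eq:S}.
\end{proof}

\begin{lemma}\label{lem:random}
Suppose $\beta>1$. There is $L=L(\beta)$ with the following property. Run $j$ randomized scans of length $k$, where $jk=O(n/\Gamma)$. With probability $1-o(1)$ the resulting schedule is $L$-fair and satisfies $\Gamma\Lambda(jk)=\Gamma j\log\rho_k+o(1)$.
\end{lemma}

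\begin{proof}
A given set of $b$ vertices is missed by a given window of $w$ updates with probability at most $(1-b/n)^w$. This is at most $e^{-Ln}$ when $b>Ln^2/w$. There are $2^n$ sets and at most $e^{Cn}$ windows, so fairness follows for large $L$.

Condition on the past at the start $t$ of a scan, and let $R=S_{t+k}/S_t$, so that $R\ge1$. By \eqref{eq:block},
\[
\E R=1+\Big(1-\frac{1+\theta}\beta\Big)\big((1+\theta)^k-1\big)=\rho_k+O(k/n^2).
\]
The variables $m_t(v_{t+i})/S_t$ lie in $[0,\theta]$, because $r_t\ge0$. They are sampled without replacement, so their covariances are nonpositive. Hence $\Var R=O(k/n^2)$. It follows that $\log R$ has conditional mean $\log\rho_k+O(k/n^2)$ and conditional variance $O(k/n^2)$. Sum over the scans and apply Chebyshev's inequality to the martingale part, noting that $\Gamma jk/n^2=O(1/n)$.
\end{proof}

\section{Main results: high temperature regime}

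In this section $\beta<1$.

\subsection{Mixing time upper bound for $\beta<1$}

We force two copies to agree at the last update of each vertex and pay for this in relative entropy. This is a discrete form of coupling by change of measure \cite{ATW06}.

\begin{proposition}\label{prop:upper}
For every schedule, $d(t)\le C(\|m_t\|_2+n^{-1/2})$.
\end{proposition}

\begin{proof}
If some vertex has not been updated by time $t$, then $\|m_t\|_2\ge1$ and there is nothing to prove. Otherwise let $\mathcal L=\{\ell_t(i):1\le i\le n\}$. Run $X$ from $x$, and define a process $X'$ from $x'$ as follows. At times outside $\mathcal L$ it follows the monotone coupling. At times in $\mathcal L$ it copies the new spin of $X$. Then $X'_t=X_t$.

Let $Y'_s$ be the local fields of $X'$. The relative entropy between spins of means $\tanh Y$ and $\tanh Y'$ is at most $(Y-Y')^2/2$. By the chain rule and convexity, the path law of $X'$ has relative entropy at most $\frac12\sum_{s\in\mathcal L}\E(Y_s-Y'_s)^2$ with respect to the true path law from $x'$. Pinsker's inequality gives
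\begin{equation}\label{eq:pinsker}
\|\PP_x(X_t\in\cdot)-\PP_{x'}(X_t\in\cdot)\|_{TV}^2\le\frac14\sum_{s\in\mathcal L}\E(Y_s-Y'_s)^2.
\end{equation}

An update produces a disagreement with conditional probability at most $\theta$ times the number of disagreements at the other vertices. So the disagreements are dominated by the following process. Put $\eta_s=\xi_s=1$ for $s\le0$. For $s\ge1$ put $\xi_s=\theta\sum_{i\ne v_s}\eta_{\ell_s(i)}$, and let $\eta_s$ be Bernoulli with conditional mean $\xi_s$. Under the domination $|Y_s-Y'_s|\le2\xi_s$, and \eqref{eq:y} gives $\E\xi_s=y_s$.

Let $\sigma_s$ be the standard deviation of $\xi_s$. Write
\[
\xi_s=\theta\sum_{i\ne v_s}\xi_{\ell_s(i)}+\theta\sum_{i\ne v_s}\big(\eta_{\ell_s(i)}-\xi_{\ell_s(i)}\big).
\]
The last term is a sum of martingale differences, with variance at most $\theta y_s$. Hence
\[
\sigma_s\le\theta\sum_{i\ne v_s}\sigma_{\ell_s(i)}+\sqrt{\theta y_s}.
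\]
By Cauchy--Schwarz, $\theta\sum_{i\ne v_s}\sqrt{y_{\ell_s(i)}}\le\sqrt{\beta y_s}$. Induction now gives $\sigma_s\le\sqrt{\theta y_s}/(1-\sqrt\beta)$, so $\E\xi_s^2\le C(y_s^2+\theta^2)$. Insert this in \eqref{eq:pinsker}, use $\sum_{s\in\mathcal L}y_s^2=\|m_t\|_2^2$, and average $x'$ over $\mu$.
\end{proof}

\subsection{Mixing time lower bound for $\beta<1$}

\begin{proposition}\label{prop:lower}
For every schedule, $d(t)\ge1-C\|m_t\|_2^{-2}$.
\end{proposition}

\begin{proof}
Define $\hat m_t$ as in \eqref{eq:m}, but with $\tanh$ applied to each new entry. We first show that $\hat m_t(i)\ge c\,(m_t(i)+m_t(i)^2)$ for a small $c\le1/2$. This holds at time $0$. If it holds at time $t-1$, Cauchy--Schwarz gives
\[
\hat m_t(v_t)\ge\tanh\big(c(y_t+y_t^2/\beta)\big)\ge c(y_t+y_t^2).
\]
The last step holds for small $c$, since $\tanh z\ge z-z^3/3$ for $z\ge0$ and $y_t\le1$.

Next, start from $\one$ and put $K=1/(1-\beta)$. We claim that
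\begin{equation}\label{eq:conc}
\E\big(b\cdot(X_t-\hat m_t)\big)^2\le K^2\|b\|_2^2\qquad\text{for all } b\in\mathbb R^n.
\end{equation}
Suppose this holds before time $t$. Then for $1\le s\le t$ the variable $\tanh Y_s-\hat m_s(v_s)$ has $L^2$ norm at most $K\theta\sqrt n$. The variables $X_s(v_s)-\tanh Y_s$ are orthogonal, with $L^2$ norm at most $1$. Decomposing each updated spin at its last update, we see that $b\cdot(X_t-\hat m_t)$ has $L^2$ norm at most
\[
\|b\|_2+K\theta\sqrt n\sum_i|b_i|\le(1+\beta K)\|b\|_2=K\|b\|_2.
\]
This proves \eqref{eq:conc}. Letting $t\to\infty$ along the cyclic scan also gives $\mu[(b\cdot x)^2]\le K^2\|b\|_2^2$.

Now take $b=m_t$. Since $m_t\cdot\hat m_t\ge c\|m_t\|_2^2$, Chebyshev's inequality applied to the event $\{m_t\cdot x\ge c\|m_t\|_2^2/2\}$ under the two laws gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
The two bounds are Propositions \ref{prop:upper} and \ref{prop:lower}. Every schedule has $\|m_t\|_2\ge\sqrt n\,y_t$, so Lemma \ref{lem:cyclic} gives the lower bound on $\tmix$.

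In a sweep schedule $\ell_t(i)>t-2n$. Hence $\|m_t\|_2\le\sqrt n\,y_{t-2n}$ and $y_t\le\beta y_{t-2n}$ for $t\ge1$. Let $t_n$ be the first time with $\sqrt n\,y_t\le1$. Then
\[
\|m_{t_n+\gamma n}\|_2\le C\beta^{\gamma/2},\qquad \|m_{t_n-\gamma n}\|_2\ge c\beta^{-\gamma/2}.
\]
By Lemma \ref{lem:cyclic}, $t_n\ge n\log n/(2|\lambda|)-O(n)$, with equality up to $O(n)$ for the cyclic scan. So there is cutoff at $t_n$ with window $n$.
\end{proof}

\section{Main results: low temperature regime}

From now on $\beta>1$. In the first two subsections the schedule is $L$-fair. We first reduce the total variation distance to the mean of $\chi=\sgn M$, and then compute how that mean decays.

\subsection{Reduction to the two phases for $\beta>1$}

Define
\[
q_t=m_t\cdot r_t=\theta S_t^2-(1+\theta)\|m_t\|_2^2,\qquad
u_t=\frac{m_t}{\|m_t\|_2},\qquad w_t=\frac{r_t}{\sqrt{q_t}},\qquad a_t=w_{t-1}(v_t).
\]
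Step $t$ increases $q$ by $r_{t-1}(v_t)^2$. Therefore
\begin{equation}\label{eq:q}
q_t=(1+a_t^2)\,q_{t-1}.
\end{equation}

\begin{lemma}\label{lem:weights}
\leavevmode
\begin{enumerate}
\item[(i)] For each $\epsilon>0$ there is $c_\epsilon>0$ such that $u_t(i)\ge c_\epsilon n^{-1/2}$ for all but $\epsilon n$ vertices.
\item[(ii)] The entries of $u_t$ and $w_t$ lie in $[0,Cn^{-1/2}]$, and $c\le u_t\cdot w_t\le C$.
\item[(iii)] We have $ct/n-C\le\Lambda(t)\le\beta t/n$ and $\sum_{s\le t}a_s^2=2\Lambda(t)+O(1+t/n^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $r_t\ge0$, the entries of $m_t$ and $r_t$ lie in $[0,\theta S_t]$. In particular $S_t^2/n\le\|m_t\|_2^2\le\theta S_t^2$. By \eqref{eq:S} we have $S_t\le e^\theta S_{t-1}$, so $\Lambda(t)\le\beta t/n$.

Let $j=\lceil Ln/\epsilon\rceil$. If $t\le j$, then $m_t(i)\ge1\ge e^{-\theta j}S_t/n$ for all $i$. If $t>j$, all but $\epsilon n$ vertices were updated in the last $j$ steps, and these have $m_t(i)\ge\theta e^{-\theta j}S_t/(1+\theta)$. This proves (i).

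Take $\epsilon=(\beta-1)/(2\beta)$. The entries of $r_t$ sum to $(\beta-1-\theta)S_t$, and the exceptional vertices in (i) contribute at most $(\beta-1)S_t/2$. Hence $cS_t^2/n\le q_t\le\theta S_t^2$. Since $u_t\cdot w_t=\sqrt{q_t}/\|m_t\|_2$, this proves (ii). It also gives $\log(q_t/q_0)=2\Lambda(t)+O(1)$, so \eqref{eq:q} yields the formula for $\sum a_s^2$. Finally, with the same $\epsilon$,
\[
S_{t+j}\ge(1-\epsilon)n\,\frac{\theta}{1+\theta}S_t=\frac{\beta+1}{2(1+\theta)}S_t,
\]
which gives the lower bound on $\Lambda$.
\end{proof}

Call a product measure $\nu$ \emph{$t$-positive} if $\nu[x_i]\ge\tanh(n^{1/5}u_t(i))$ for every $i$. This small bias is enough to select the plus phase.

\begin{lemma}\label{lem:fall}
At time $t$, start $X$ from a $t$-positive measure $\nu$ and $X^+$ from $\one$. Under the monotone coupling, $X_{t+n^3}=X^+_{t+n^3}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
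For $s\ge t$ let $g_s(i)$ be the conditional mean with which the current spin at $i$ was drawn. It equals $\nu[x_i]$ if $i$ is not updated in $(t,s]$, and $\tanh Y_{\ell_s(i)}$ otherwise. For fixed $s$, the difference $M(X_s)-\sum_ig_s(i)$ is a sum of $n$ bounded martingale differences with deterministic indices. By Azuma's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:azuma}
M(X_s)-1\ge\sum_ig_s(i)-\sqrt n\log n\qquad\text{for all } s\in[t,t+n^3].
\end{equation}

Choose $s_0\in(0,s^*)$ with $\beta':=\beta\sech^2(\beta s_0)<1$. Choose $\epsilon>0$ so small that $\phi(z)=\tanh(\beta(1-2\epsilon)z)$ has a positive fixed point $z^*$ with $(1-2\epsilon)z^*>s_0$. Say that $\mathcal A(z)$ holds at time $s$ if $g_s\ge0$ everywhere and $g_s\ge z$ at all but $\epsilon n$ vertices. By Lemma \ref{lem:weights}(i), $\mathcal A(z_0)$ holds at time $t$ with $z_0=cn^{-3/10}$.

Work on the event \eqref{eq:azuma}. Suppose $\mathcal A(z)$ holds at time $s$, where $z_0\le z\le z^*$. Then $M(X_s)-1\ge(1-2\epsilon)zn$, so the next spin is drawn with mean at least $\phi(z)\ge z$. Thus $\mathcal A(z)$ persists. By fairness, $\mathcal A(\phi(z))$ holds after $\lceil Ln/\epsilon\rceil$ more updates. Since $\phi'(0)>1$, after $O(\log n)$ such rounds we reach a deterministic time $t_1=t+O(n\log n)$ for which
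\[
M(X_s)-1\ge s_0n\qquad\text{for all } s\in[t_1,t+n^3].
\]

Let $G_s$ be the event that this last inequality holds on $[t_1,s]$, and let $p_s(i)=\PP(X_s(i)\ne X^+_s(i),\,G_s)$. On $G_{s-1}$ both local fields at time $s$ are at least $\beta s_0$. Therefore
\[
p_s(v_s)\le\frac{\beta'}n\sum_ip_{s-1}(i),\qquad p_s(i)\le p_{s-1}(i)\quad(i\ne v_s).
\]
Any $\lfloor Ln^2\rfloor+1$ consecutive updates visit every vertex, so they reduce $\max_ip_s(i)$ by the factor $\beta'$. At time $t+n^3$ this maximum is at most $e^{-cn}$.
\end{proof}

The Gaussian identity $e^{\theta M^2/2}=\sqrt{\beta n/2\pi}\int e^{\beta sM-\beta ns^2/2}\,ds$ shows that $\mu$ is a mixture of i.i.d.\ laws of mean $\tanh\beta s$. The mixing density is $Z^{-1}\sqrt{\beta n/2\pi}\,e^{n(\log\cosh\beta s-\beta s^2/2)}$. By Laplace's method it concentrates at $\pm s^*$, and
\begin{equation}\label{eq:Z}
Z\sim\frac{2e^{nF}}{\sqrt{1-\beta(1-(s^*)^2)}},\qquad\text{so that}\qquad\Gamma\sim\frac2{\pi Z\sqrt{\beta-1}}.
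\end{equation}

Let $\mu^\pm=\mu(\,\cdot\mid\pm M>0)$. An i.i.d.\ law of mean at least $s^*/2$ is $t$-positive for every $t$. Hence $\mu^+$ is within $o(1)$, in total variation, of a mixture of $t$-positive measures. An update changes the density of $\mu^+$ only on $\{|M|\le2\}$, and this set has measure $O(\Gamma)$. Together with Lemma \ref{lem:fall}, this gives
\begin{equation}\label{eq:plus}
\max_{0\le s\le n^9}\|\mu^+P_{t,t+s}-\mu^+\|_{TV}=o(1),\qquad
\|P_{t,t+n^3}(\one,\cdot)-\mu^+\|_{TV}=o(1).
\end{equation}

\begin{proposition}\label{prop:two}
For $T\ge n^9$,
\[
2d(T)=\E_\one\chi(X_T)+o(1)=\langle\chi,P_{0,T}\chi\rangle+o(1).
\]
\end{proposition}

\begin{proof}
The second equality follows from \eqref{eq:plus} and spin-flip symmetry. For the first, we show that $P_{0,n^9}(x,\cdot)$ is within $o(1)$ of a mixture of $\mu^+$ and $\mu^-$, uniformly in $x$.

Let $B_t$ be the set of $x$ for which $P_{t,t+n^3}(x,\cdot)$ is at distance more than $\epsilon_n$ from both $\mu^+$ and $\mu^-$. This set is invariant under $x\mapsto-x$. If $\epsilon_n\to0$ slowly enough, then Lemma \ref{lem:fall}, \eqref{eq:plus} and Markov's inequality give $\mu(B_t)\le1/2$.

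Put $N=\lfloor Ln^2\rfloor+1$, and for $0\le j\le n^5$ let
\[
f_j(x)=\PP\big(X_{iN}\in B_{iN}\text{ for all } j\le i\le n^5\bigm|X_{jN}=x\big).
\]
The function $f_j$ is even and supported in $B_{jN}$, so $\Var_\mu f_j\ge\|f_j\|^2/2$.

We use a telescoping argument as in \cite{GM24}. Apply the $N$ projections of $P_{(j-1)N,jN}$ to $f_j$ one at a time. The squared norms of the increments add up to $D=\|f_j\|^2-\|P_{(j-1)N,jN}f_j\|^2$. So every intermediate function is within $\sqrt{ND}$ of $f_j$. For each vertex $v$, one of these functions lies in the range of $P_v$, and hence $\|f_j-P_vf_j\|^2\le ND$. By \eqref{eq:poincare},
\[
\|f_{j-1}\|^2\le\|f_j\|^2-D\le\Big(1-\frac c{n^3\log n}\Big)\|f_j\|^2.
\]
Thus $\|f_0\|^2\le e^{-cn^2/\log n}$. Since $\min\mu\ge e^{-Cn}$, we get $\max f_0=o(1)$. So with probability $1-o(1)$ there is a time $t\le n^8$ with $X_t\notin B_t$. The strong Markov property and \eqref{eq:plus} give the claim.

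Apply the claim to the last $n^9$ updates before $T$, which also form an $L$-fair schedule. From any $x$, the law of $X_T$ is within $o(1)$ of $p\mu^++(1-p)\mu^-$ for some $p\in[0,1]$. Its distance from $\mu$ is therefore
\[
|p-\tfrac12|+o(1)=\tfrac12|\E_x\chi(X_T)|+o(1).
\]
By monotonicity and symmetry, $\max_x|\E_x\chi(X_T)|=\E_\one\chi(X_T)$.
\end{proof}

\subsection{The tunnelling rate for $\beta>1$}

Define
\[
\Psi(z)=\sqrt{\frac2\pi}\int_0^ze^{-s^2/2}\,ds,\qquad
H_t(x)=\Psi(w_t\cdot x),\qquad \Delta_t=P_{v_t}H_{t-1}-H_t.
\]
The weights $w_t$ are chosen so that $\Delta_t$ would vanish if the new spin were Gaussian with mean $Y_t$ and variance $1$. The next lemma shows that most of the actual defect sits on configurations that have already selected a phase. Let $\nu_{t,g}$ be the product measure with means $\tanh(gu_t(i))$.

\begin{lemma}\label{lem:defect}
\leavevmode
\begin{enumerate}
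\item[(i)] $\|H_{t-1}-P_{v_t}H_{t-1}\|^2=(1+o(1))\,\Gamma a_t^2$.
\item[(ii)] $\max|\Delta_t|\le Cn^{-1/2}$. Moreover, there is a measure $\kappa$ on $\mathbb R$ with $\kappa(\mathbb R)\le C$ and $\kappa([-n^{1/5},n^{1/5}])=o(1)$ such that
\[
|\Delta_t(x)|\,\mu(x)\le\frac\Gamma n\int\nu_{t,g}(x)\,\kappa(dg)\qquad\text{for all } x.
\]
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:low}]
Fix $K$ and suppose first that $n^9\le T\le Kn/\Gamma$. Let $T'=T-n^3$. For $t\le T'$ define
\[
h_t=P_{t,T}\chi,\qquad R_t=h_t-h_t(\one)H_t,\qquad\alpha_t=\langle H_t,h_t\rangle.
\]
The functions $h_t$, $H_t$ and $R_t$ are odd and bounded by $2$.

Let $\nu$ be $t$-positive. Lemma \ref{lem:fall} gives $\nu[|h_t-h_t(\one)|]=o(1)$. By Lemma \ref{lem:weights}(ii), under $\nu$ the variable $w_t\cdot x$ has mean at least $cn^{1/5}$ and variance at most $C$. So $\nu[1-H_t]=o(1)$, and hence $\nu[|R_t|]=o(1)$. The last estimate also holds for the spin flip of $\nu$. Applying these estimates to the components of $\mu$ gives
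\begin{equation}\label{eq:alpha}
\|H_t\|^2=1-o(1),\qquad\alpha_t=h_t(\one)+o(1).
\end{equation}
Applying them to $\nu_{t,g}$ with $|g|\ge n^{1/5}$, and using Lemma \ref{lem:defect}(ii), gives
\begin{equation}\label{eq:R}
\langle\Delta_t,R_t\rangle=o(\Gamma/n).
\end{equation}

Put $\varepsilon_t=-\langle\Delta_t,H_t\rangle$. By Lemma \ref{lem:defect}(ii), $|\varepsilon_t|\le C\Gamma/n$. Since $h_{t-1}=P_{v_t}h_t$ and $P_{v_t}$ is self-adjoint, \eqref{eq:alpha} and \eqref{eq:R} give
\[
\alpha_{t-1}=\langle P_{v_t}H_{t-1},h_t\rangle
=\alpha_t+\langle\Delta_t,h_t\rangle
=(1-\varepsilon_t)\alpha_t+o(\Gamma/n).
\]
By \eqref{eq:plus} and \eqref{eq:alpha} we have $\alpha_{T'}=1-o(1)$. We iterate at most $Kn/\Gamma$ times. All partial products of the factors $1-\varepsilon_t$ are bounded by $e^{CK}$, and $\sum\varepsilon_t^2=o(1)$. Therefore
\begin{equation}\label{eq:exp}
\E_\one\chi(X_T)=\alpha_0+o(1)=\exp\Big(-\sum_{t=1}^{T'}\varepsilon_t\Big)+o(1).
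\end{equation}

The sum can be evaluated without computing its terms. Because $P_{v_t}$ is an orthogonal projection,
\[
\|H_{t-1}\|^2-\|H_{t-1}-P_{v_t}H_{t-1}\|^2=\|H_t+\Delta_t\|^2=\|H_t\|^2-2\varepsilon_t+\|\Delta_t\|^2.
\]
Lemma \ref{lem:defect}(ii) gives $\|\Delta_t\|^2=O(\Gamma n^{-3/2})$. Sum over $t$, and use \eqref{eq:alpha}, Lemma \ref{lem:defect}(i) and Lemma \ref{lem:weights}(iii):
\[
2\sum_{t=1}^{T'}\varepsilon_t=(1+o(1))\,\Gamma\sum_{t=1}^{T'}a_t^2+o(1)=2\Gamma\Lambda(T')+o(1).
\]
Also $0\le\Lambda(T)-\Lambda(T')\le\beta n^2$. So \eqref{eq:exp} and Proposition \ref{prop:two} prove the theorem for $T\le Kn/\Gamma$.

Both $d(T)$ and $e^{-\Gamma\Lambda(T)}$ are nonincreasing. By Lemma \ref{lem:weights}(iii) and the case just proved, both are at most $e^{-cK}+o(1)$ for $T>Kn/\Gamma$. Letting $K\to\infty$ finishes the proof.
\end{proof}

\subsection{The randomized scan and the extremal schedules}

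\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $\mathsf P$ be the transition matrix of one scan. It is self-adjoint in $L^2(\mu)$, because reversing a scan does not change its law. Let $\gamma$ be its spectral gap, so that $1-\gamma$ is its second largest eigenvalue.

Fix $\tau>0$ and choose odd integers $j$ with $j\Gamma\log\rho_k\to\tau$. Since $\log\rho_k$ is of order $k/n$, the time $jk$ is of order $n/\Gamma$. We average Theorem \ref{thm:low} and Proposition \ref{prop:two} over the schedule, using Lemma \ref{lem:random}. The distance of $\mathsf P^j$ from equilibrium is at most the average of $d(jk)$, and at least the average of $\frac12\E_\one\chi(X_{jk})$. Hence
\[
2\max_x\|\mathsf P^j(x,\cdot)-\mu\|_{TV}\to e^{-\tau},\qquad
\langle\chi,\mathsf P^j\chi\rangle\to e^{-\tau}.
\]
The first limit gives the mixing time. The first quantity is at least $(1-\gamma)^j$. Since $j$ is odd and $\mu[\chi]=0$, the second is at most $(1-\gamma)^j\|\chi\|^2$, and $\|\chi\|\to1$. Thus $(1-\gamma)^j\to e^{-\tau}$, which gives $\gamma\sim\tau/j\sim\Gamma\log\rho_k$.
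\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
Part (ii) follows from Theorem \ref{thm:low} and Lemma \ref{lem:sweep}. The mixing time of the cyclic scan follows from Theorem \ref{thm:low} and Lemma \ref{lem:cyclic}.

Now take any schedule and fix an integer $K$. After every $K$ updates, insert the next update of a cyclic scan. The enlarged schedule is $(K+1)$-fair, and the first $t$ original updates lie among its first $\lceil(1+1/K)t\rceil$ updates. Apply Theorem \ref{thm:low}, Proposition \ref{prop:two} and Lemma \ref{lem:cyclic} to the enlarged schedule. Since $\chi$ is increasing, Proposition \ref{prop:censor} shows that the original schedule satisfies
\[
2d(t)\ge\E_\one\chi(X_t)\ge\exp\Big(-\Big(1+\frac1K\Big)\frac{\Gamma\lambda t}n\Big)-o(1)\qquad(t\ge n^9).
\]
Letting $K\to\infty$ proves (i).
\end{proof}

The last bound on $\E_\one\chi(X_t)$ can be averaged, so (i) also holds for random schedules that are independent of the spin updates.

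It remains to check the two inequalities quoted in the Introduction. First, $\beta=\lambda/(1-e^{-\lambda})>1+\lambda/2$. Second, $\omega=\beta s^*$ satisfies $\beta=\omega\coth\omega$. The function $\log\cosh\omega-\omega\coth\omega+1$ tends to $0$ as $\omega\downarrow0$, and its derivative is $(\omega-\tanh\omega)/\sinh^2\omega>0$.

\section{Appendix: proof of Lemma \ref{lem:defect}}

We begin with a change of variables at a fixed time, which we drop from the notation. Put $p=\sqrt\theta\,S/\|m\|_2$ and $b=u\cdot w$. Then $b^2=p^2-1-\theta$, and $c\le b\le C$ by Lemma \ref{lem:weights}. Define
\[
z=w\cdot x,\qquad U=u\cdot x,\qquad V=\sqrt\theta\,M(x)-pU.
\]
The definition of $r$ gives $r\cdot x=\|m\|_2(b^2U+pV)$, and $\sqrt q=b\|m\|_2$. Hence
\begin{equation}\label{eq:UV}
z=bU+\frac pbV,\qquad\theta M^2-z^2=(1+\theta)\Big(U^2-\frac{V^2}{b^2}\Big).
\end{equation}
Note that $\theta U^2\le\beta$, because $U^2\le n$. Let $\E_0$ denote the mean under the uniform measure on $\{-1,1\}^n$. Under this measure $U$ and $V$ are uncorrelated, with variances $1$ and $\beta-p^2$. Their coefficients are $O(n^{-1/2})$.

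Now fix $t$, and write $v=v_t$, $a=a_t$ and $Y=\theta\sum_{i\ne v}x_i$. Write $w_{t-1}\cdot x=\zeta+ax_v$, where $\zeta$ does not depend on $x_v$. We have
\begin{equation}\label{eq:sizes}
0\le a\le Cn^{-1/2},\qquad|\zeta|\le Cn^{1/2},\qquad|Y|\le\beta.
\end{equation}

\begin{proof}[Proof of (i)]
Use the variables above at time $t-1$. Taking the conditional variance in $x_v$,
\begin{align*}
\|H_{t-1}-P_vH_{t-1}\|^2
&=\mu\Big[\sech^2(Y)\Big(\frac{\Psi(\zeta+a)-\Psi(\zeta-a)}2\Big)^2\Big]\\
&=\frac{2a^2}{\pi Z}\,\E_0\big[J\,e^{\theta M^2/2-z^2}\big],
\end{align*}
where $J=\sech^2(Y)\,e^{O(a|z|+a^2)}$ by the mean value theorem. By \eqref{eq:sizes}, $J$ is bounded. It tends to $1$ in probability under the uniform measure.

By \eqref{eq:UV} we have $U^2\le C(z^2+V^2)$, and therefore
\[
\frac{\theta M^2}2-z^2=\frac{1+\theta}2\Big(U^2-\frac{V^2}{b^2}\Big)-\frac{z^2}2\le\Big(\frac12-c\Big)U^2+C.
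\]
Hoeffding's inequality bounds the uniform probability of $\{|U|>s\}$ by $2e^{-s^2/2}$. So the integrands are uniformly integrable.

Take any sequence of schedules and times with $n\to\infty$, and pass to a subsequence along which $b$ converges. By the central limit theorem, $(U,V)$ converges in law to a pair of independent centered Gaussians with variances $1$ and $\beta-1-b^2$. The expectation therefore converges to the Gaussian mean of
\[
\exp\Big(\frac{U^2}2-\frac{V^2}{2b^2}-\frac12\Big(bU+\frac pbV\Big)^2\Big).
\]
The factor $e^{U^2/2}$ cancels the exponential in the density of $U$, so integrating out $U$ leaves
\[
\frac1b\,\E e^{-V^2/(2b^2)}=\frac1b\Big(1+\frac{\beta-1-b^2}{b^2}\Big)^{-1/2}=\frac1{\sqrt{\beta-1}}.
\]
This limit does not depend on $b$, so the convergence is uniform. The result follows from \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of (ii)]
Now use the variables at time $t$. The update rule for $r$ and \eqref{eq:q} give
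\[
z=w_t\cdot x=\frac{\zeta+aY}{\sqrt{1+a^2}}.
\]
Let $G$ be Gaussian with mean $Y$ and variance $1$. Let $\sigma$ be a spin with mean $\tanh Y$. Gaussian convolution gives $H_t(x)=\E\Psi(\zeta+aG)$, and so
\[
\Delta_t(x)=\E\Psi(\zeta+a\sigma)-\E\Psi(\zeta+aG).
\]
Since $\Psi$ is Lipschitz, $|\Delta_t|\le Ca\le Cn^{-1/2}$.

For the finer bound, expand both terms to third order around $\zeta$. The first three moments of $\sigma$ and $G$ differ by $O(|Y|^3)$, $O(Y^2)$ and $O(|Y|)$ respectively. For $1\le j\le4$ and real $s$, \eqref{eq:sizes} gives
\[
|\Psi^{(j)}(\zeta+as)|\le C(1+|\zeta|)^{j-1}e^{-\zeta^2/2}e^{C|s|}.
\]
This controls both the Taylor coefficients and the remainders. We obtain
\[
|\Delta_t(x)|\le Ce^{-\zeta^2/2}\sum_{j=1}^4a^j|Y|^{4-j}(1+|\zeta|)^{j-1}
\le\frac C{n^2}\big(1+|\zeta|+\sqrt n|Y|\big)^3e^{-\zeta^2/2}.
\]
By \eqref{eq:sizes}, $z-\zeta=O(n^{-1/2})$ and $z^2-\zeta^2=O(1)$. Also $|z|+\sqrt n|Y|\le C(1+|U|+|V|)$. Multiplying by $\mu(x)$ and using \eqref{eq:UV} and \eqref{eq:Z},
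\begin{align*}
|\Delta_t(x)|\,\mu(x)
&\le\frac{C\Gamma}{n^2}\,2^{-n}(1+|U|+|V|)^3e^{U^2/2-V^2/(2b^2)}\\
&\le\frac{C\Gamma}{n^2}\,2^{-n}(1+|U|^3)e^{U^2/2}\\
&\le\frac{C\Gamma}{n^2}\int(1+|g|^3)\,e^{-g^2/2}\,2^{-n}e^{gU}\,dg.
\end{align*}
The last step is Jensen's inequality for a Gaussian of mean $U$ and variance $1$.

We have $2^{-n}e^{gU}=\nu_{t,g}(x)\prod_i\cosh(gu(i))$. The function $s\mapsto\log\cosh\sqrt s$ is concave and $\|u\|_2=1$. Hence
\[
\sum_i\log\cosh(gu(i))-\frac{g^2}2\le n\log\cosh\frac g{\sqrt n}-\frac{g^2}2\le-c\min\Big(\frac{g^4}n,\,g^2\Big).
\]
The stated bound therefore holds with
\[
\kappa(dg)=\frac Cn\,(1+|g|^3)\,e^{-c\min(g^4/n,\,g^2)}\,dg.
\]
This measure has bounded total mass, and it gives mass $O(n^{-1/5})$ to $[-n^{1/5},n^{1/5}]$.
\end{proof}

\end{document}
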